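# Borel summation of the small-noise expansion in stochastic neural networks: size-independent bounds, monostable steady states and the escape barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study, to all orders, the expansion of the correlations of a rate network in powers of the noise variance. The activation function is bounded and analytic in a strip, the weights are non-random, and the initial conditions and the additive noise are Gaussian.

We show that the series can diverge factorially, but that for small noise its Borel sum is the exact answer. On a finite time interval this holds for every coupling strength. The constants depend on the absolute row sums of the connectivity matrix and not on the number of neurons. Under a sharp contraction condition the result also holds uniformly in time.

We then consider a fixed network with independent noise, at any coupling strength. If the noiseless dynamics has a linearly stable, globally attracting equilibrium, the steady state is Borel summable, even without detailed balance. Around any other linearly stable equilibrium, the Borel transform is analytic up to the Freidlin–Wentzell escape barrier. Its truncated sum gives the metastable correlations with the corresponding exponential accuracy. An example shows that the barrier cannot in general be passed.

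## 1 Introduction

Much of what is known about interacting systems comes from perturbative series, and many of these series diverge. The classical example is the anharmonic oscillator. Its perturbative coefficients grow factorially, yet Borel summation recovers the exact energy levels from them [5]. When this happens, perturbation theory is a complete description of the system.

The same question arises for neural networks. Fasoli and Faugeras [1] related anatomical to functional connectivity by expanding the rate equations in the intensity of the noise; see also [2]. Related loop expansions are now a standard tool [3, 4]. To justify their calculation, they compared the fluctuations with the Taylor radius of the sigmoid. Gaussian fluctuations exceed any radius with positive probability, so this leaves the meaning of the full series open. They also left open how to recover the joint distribution of the neurons.

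For a fixed diffusion, the small-noise series is known to be asymptotic [9]. Borel summability is known for Euclidean field theories [6, 7], usually through criteria of Watson–Nevanlinna type [8], and for the heat equation in a fixed dimension [10, 11]. For equilibrium integrals, additional real saddle points are the recognized obstruction [12, 13]. A rate network, however, has no explicit stationary density. Its drift is generally not a gradient, and the quasipotential of such a system need not be differentiable [14]. To my knowledge, Borel summability of such steady states has not been established.

Section 2 describes the model. In Section 3 we derive an exact formula for the Borel transform. Its value at $s$ involves only noise paths of energy at most $s$, and it can be bounded independently of the dimension. The formula combines circular means, as in [10, 11], with the anchored decomposition used in high-dimensional integration [15]. The use of a localized basis for the noise follows [16].

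In Section 4 we prove summability uniformly in the network size, on finite intervals or under contraction. Section 5 treats steady and metastable states of a fixed network at arbitrary coupling. Section 6 gives the results on divergence and on the singularity at the barrier.

## 2 Description of the model

Taking the membrane time constant as the unit of time, we consider

$$dV=[-V+JS(V)+I(t)]\,dt+\sigma R_1\,dB(t),\qquad V(0)=v_0+\sigma R_2\,\xi^0. \tag{2.1}$$

Here $V\in\mathbb R^N$, the function $S$ acts on each coordinate, and $I$ is deterministic and locally bounded. The standard Brownian motion $B$ and the standard normal vector $\xi^0$ are independent. We write $\varepsilon=\sigma^2$ and denote by $v(t)$ the solution for $\sigma=0$.

### 2.1 The assumptions

The function $S$ is real on $\mathbb R$, and holomorphic with $|S|\le S_0$ in a strip $|\operatorname{Im}z|<r$. We put $S_1=\sup_{\mathbb R}|S'|$. The sigmoid $T_{MAX}/(1+e^{-\lambda(z-V_T)})$ of [1] qualifies for any $r<\pi/\lambda$, with $S_1=\lambda T_{MAX}/4$.

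The weights are deterministic and of arbitrary signs, with

$$\max_i\sum_j|J_{ij}|\le L .$$

No symmetry is assumed. We write $|J|$ for the matrix of absolute values.

The matrices $R_1,R_2$ may be rectangular and have absolute row sums at most 1. Up to a factor in $\sigma$ that does not depend on $N$, this includes the equicorrelated noise and initial conditions of [1]. The third source of randomness in [1], Gaussian weights, is not treated.

### 2.2 The perturbative series

An *observable* is a quantity

$$\mathcal O=f\big(V_{i_1}(t_1)-v_{i_1}(t_1),\dots,V_{i_d}(t_d)-v_{i_d}(t_d)\big),$$

where $f$ is holomorphic for $|\operatorname{Im}z_l|<r$ and $|f(z)|\le c_f(1+|z|)^p$. Products of potentials, products of firing rates and complex exponentials are examples.

For fixed $N$ and fixed times, the $\sigma$-derivatives of $V$ are bounded by polynomials in the supremum of the noise. Hence $\mathbb E\,\mathcal O$ is a smooth even function of $\sigma$:

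$$F(\varepsilon)=\mathbb E\,\mathcal O\sim\sum_{k\ge0}a_k\varepsilon^k .$$

The $a_k$ are the coefficients obtained by expanding (2.1) and applying Isserlis' theorem, as in [1]. The *Borel transform* is $\mathcal B(s)=\sum_k a_ks^k/k!$.

We call $F$ *Borel summable* if $\mathcal B$ converges near 0, continues analytically along $[0,\infty)$, and

$$F(\varepsilon)=\frac1\varepsilon\int_0^\infty e^{-s/\varepsilon}\,\mathcal B(s)\,ds \tag{2.2}$$

for all small $\varepsilon>0$, with absolute convergence.

## 3 Calculation of the Borel transform

### 3.1 Finitely many Gaussian variables

For $A\subset\{1,\dots,n\}$, put $\partial_A^2=\prod_{\nu\in A}\partial_\nu^2$. Define a random vector $Y^A$, equal to zero outside $A$, by

$$Y^A_\nu=\sqrt{u_\nu}\,\zeta_\nu,\qquad \nu\in A .$$

Here $u$ is uniform on the simplex $\{u_\nu\ge0,\ \sum_A u_\nu\le1\}$, each $\zeta_\nu$ is the abscissa of a uniform point in the unit disc, and these variables are independent. The law of $Y^A$ is symmetric, and its Euclidean norm is at most 1.

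**Lemma 1.** *Let $g$ be real-analytic on $\mathbb R^n$, with all derivatives of polynomial growth, and let $\xi$ be standard normal. Then $F(\varepsilon)=\mathbb E\,g(\sqrt\varepsilon\,\xi)$ satisfies (2.2) with*

$$\mathcal B(s)=\sum_A\frac{(s/2)^{|A|}}{|A|!}\;\mathbb E\,(\partial_A^2g)\big(\sqrt{2s}\,Y^A\big). \tag{3.1}$$

*Suppose also that, for $|x|<\rho_0\le\infty$ and all multi-indices $\alpha$,*

$$\frac{|\partial^\alpha g(x)|}{\alpha!}\le(1+|x|)^p g_\alpha,\qquad \sum_\alpha g_\alpha(2\eta)^{|\alpha|}\le C_0. \tag{3.2}$$

*Then $\mathcal B$ extends holomorphically to $\{\rho^2/2:\ |\operatorname{Re}\rho|<\rho_0,\ |\operatorname{Im}\rho|<\eta\}$, where*

$$|\mathcal B(s)|\le C_0\big(1+\sqrt{2|s|}\big)^p e^{|s|/\eta^2}. \tag{3.3}$$

*Proof.* Regard a function $\phi$ of one variable as a function on the plane. By the divergence theorem, its mean $M(\rho)$ over the circle of radius $\rho$ satisfies $M'(\rho)=\frac\rho2\mathbb E\,\phi''(\rho\zeta)$. Half the squared norm of a planar Gaussian with covariance $\varepsilon\,\mathrm{Id}$ is exponential with mean $\varepsilon$. An integration by parts therefore gives

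$$\mathbb E\,\phi(\sqrt\varepsilon\,\xi)=\phi(0)+\frac12\int_0^\infty e^{-u/\varepsilon}\,\mathbb E\,\phi''(\sqrt{2u}\,\zeta)\,du .$$

Apply this in each coordinate:

$$F(\varepsilon)=\sum_A2^{-|A|}\int_{\mathbb R_+^A}e^{-\sum u_\nu/\varepsilon}\;\mathbb E\,(\partial_A^2g)\big((\sqrt{2u_\nu}\,\zeta_\nu)_{\nu\in A},0\big)\,du .$$

Write the exponential as $\varepsilon^{-1}\int_{\sum u_\nu}^\infty e^{-s/\varepsilon}ds$. The simplex $\sum u_\nu\le s$ has volume $s^{|A|}/|A|!$, so Fubini's theorem gives (3.1).

Now let $\hat g(y)=\sum g_\alpha y^\alpha$, and let $\mathbf 1$ be the vector of ones. Taylor expansion at $\operatorname{Re}\rho$ extends $(\partial_A^2g)(\rho Y^A)$ to the stated rectangle, with modulus at most $(1+|\rho|)^p\,\partial_A^2\hat g(\eta\mathbf 1)$. All terms of the Taylor series of $\hat g$ at $\eta\mathbf 1$ are non-negative. Keeping only some of them gives

$$\sum_{|A|=k}\frac{\eta^{2k}}{2^k}\,\partial_A^2\hat g(\eta\mathbf 1)\le\hat g(2\eta\mathbf 1)\le C_0 .$$

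Substitution in (3.1) proves (3.3). Each expectation in (3.1) is even in $\rho$, and is thus holomorphic in $s=\rho^2/2$. ∎

### 3.2 Decomposition of the noise

Expand each white noise in the Haar bases of the intervals $[k,k+1)$. A basis function $h$ contributes $e(t)=\int_0^te^{-(t-t')}h(t')\,dt'$ to the potential.

Suppose that $h$ is a wavelet whose support has length $2^{-l}$ and ends at $t_*$. On the support, $|e|\le2^{-l/2}$. After it, $|e(t)|\le2^{-3l/2}e^{-(t-t_*)}$, because $h$ has mean zero. So at any time, the sum of $|e(t)|$ over level $l$ is at most $3\cdot2^{-l/2}$. The constant basis functions contribute at most 1, and so does the initial condition.

After multiplication by $R_1$ and $R_2$, the Gaussian part of $V$ is therefore $\sigma\sum_\nu\xi_\nu e_\nu(t)$, with independent standard normal $\xi_\nu$ and

$$\sup_{i,t}\sum_\nu|e_{\nu,i}(t)|\le13. \tag{3.4}$$

For $x\in\mathbb R^n$, let $V^x$ solve

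$$V^x(t)=e^{-t}v_0+\sum_{\nu\le n}x_\nu e_\nu(t)+\int_0^te^{-(t-t')}\big[JS(V^x)+I\big](t')\,dt' .$$

It is real-analytic in $x$ by the implicit function theorem. Moreover $|V_i^x-v_i|\le13|x|+2LS_0$.

For $x=\sigma(\xi_1,\dots,\xi_n)$, Gronwall's inequality gives $V^x(t)\to V(t)$ in $L^2$ as $n\to\infty$. All moments stay bounded, since the potentials are Gaussian variables plus bounded terms. Hence the expectations of observables converge.

### 3.3 Estimates from the fundamental matrix

Let $\Phi^x(t,t')$ be the fundamental matrix of $-\mathrm{Id}+J\operatorname{diag}S'(V^x(t))$.

**Lemma 2.** *Let $\mathcal X\subset\mathbb R^n$ and $T\le\infty$. Suppose that*

$$|\Phi^x_{ij}(t,t')|\le\Psi_{ij}(t-t')\qquad(x\in\mathcal X,\ t'\le t\le T),$$

*and that $\bar\Psi=\int_0^T\Psi$ has row sums at most $\Theta<\infty$. Then, for every observable with times at most $T$, the function $g(x)=\mathcal O(V^x)$ satisfies (3.2) on $\mathcal X$. The number $\eta>0$ depends only on $S,L,\Theta$. The constant $C_0$ depends only on $S,L,c_f,p,d$.*

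*Proof.* Put $X=V^{x+y}-V^x$ and $E=\sum y_\nu e_\nu$. Variation of constants gives an identity of power series in $y$:

$$X(t)=E(t)+\int_0^t\Phi^x(t,t')J\Big[S'(V^x)E+\sum_{l\ge2}\frac{S^{(l)}(V^x)}{l!}X^l\Big](t')\,dt'.$$

Products inside the bracket are taken coordinatewise. By Cauchy's estimate, $|S^{(l)}|/l!\le S_0r^{-l}$ on the real line.

Let $\bar E=\sum y_\nu|e_\nu|$ and $H(m)=S_0\sum_{l\ge2}(m/r)^l$. Define a power series $m(t;y)$, degree by degree, by

$$m(t)=\bar E(t)+\int_0^t\Psi(t-t')\,|J|\,\big[S_1\bar E+H(m)\big](t')\,dt'. \tag{3.5}$$

Its coefficients are non-negative and do not depend on $x$. By induction on the degree, they dominate those of $X$.

Put $c_1=13(1+\Theta LS_1)$. Choose $\delta>0$ so small that

$$2c_1\delta\le r/2,\qquad \theta\,\Theta L\le\tfrac12,\quad\text{where }\theta=H'(2c_1\delta).$$

Evaluate at $y=\delta\mathbf 1$. If the terms of $m$ of degree less than $k$ sum to at most $2c_1\delta$, then those of degree at most $k$ sum to at most $c_1\delta+2c_1\delta\,\theta\Theta L\le2c_1\delta$. Hence

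$$m_i(t;\delta\mathbf 1)\le2c_1\delta\le r/2. \tag{3.6}$$

By Cauchy's estimate for $f$, the Taylor series of $g$ at $x$ is dominated by

$$C(1+|x|)^p\prod_{l=1}^d\big(1-m_{i_l}(t_l;y)/r\big)^{-1}.$$

The product is at most $2^d$ at $y=\delta\mathbf 1$. We take $\eta=\delta/8$. ∎

## 4 Correlation structure of the network

**Theorem 1.** *Under the assumptions of Section 2.1, let either $T<\infty$, or $T=\infty$ and $S_1L<1$. There is $\eta=\eta(S,L,T)>0$ with the following properties.*

*(a) For every observable with times at most $T$, the transform $\mathcal B$ is holomorphic in $\mathcal P=\{\rho^2/2:|\operatorname{Im}\rho|<\eta\}$, and $|\mathcal B(s)|\le Ce^{2|s|/\eta^2}$. For $0<\varepsilon\le\eta^2/4$, formula (2.2) holds and*

$$\Big|F(\varepsilon)-\sum_{l<k}a_l\varepsilon^l\Big|\le C\,k!\,(4\varepsilon/\eta^2)^k\qquad(k\ge0). \tag{4.1}$$

*(b) If $R_1,R_2$ are diagonal and $i\ne j$, the same conclusions hold for*

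$$F(\varepsilon)=\varepsilon^{-1}\operatorname{Cov}\big(V_i(t_1),V_j(t_2)\big),\qquad t_1,t_2\le T,$$

*with $C$ replaced by $C\kappa$, where $\kappa=\max_{k,l}|J_{kl}|$.*

*The constants depend only on $S,L,T$ and $c_f,p,d$. In particular they do not depend on $N$, on the wiring or on the input.*

### 4.1 The moments

The Dyson series shows that Lemma 2 applies with $\mathcal X=\mathbb R^n$ and

$$\Psi(t)=e^{t(S_1|J|-\mathrm{Id})},\qquad \Theta=\int_0^Te^{(S_1L-1)t}dt<\infty .$$

By Lemma 1, the transforms of the models with $n$ noise coordinates are bounded by $Ce^{2|s|/\eta^2}$ on $\mathcal P$, uniformly in $n$. Montel's theorem gives convergent subsequences. By dominated convergence, every limit satisfies (2.2) for the full network. Uniqueness of the Laplace transform then shows that the whole sequence converges to one function $\mathcal B$.

Integrating by parts $k$ times gives

$$F(\varepsilon)-\sum_{l<k}\mathcal B^{(l)}(0)\,\varepsilon^l=\varepsilon^{k-1}\int_0^\infty e^{-s/\varepsilon}\mathcal B^{(k)}(s)\,ds .$$

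The disc of radius $\eta^2/4$ around any $s\ge0$ lies in $\mathcal P$. Cauchy's estimate therefore bounds the right side as in (4.1). Uniqueness of asymptotic expansions gives $\mathcal B^{(l)}(0)=a_l$. This proves (a).

### 4.2 The finite size effects

We use the Gaussian covariance identity [18]. For the truncated model, it says that the covariance equals $\varepsilon\,\mathbb E\,G(\sigma\xi,\sigma\xi',\sigma\xi'')$. Here $\xi,\xi',\xi''$ are independent standard normal vectors, $g_1(x)=V_i^x(t_1)$, $g_2(x)=V_j^x(t_2)$, and

$$G(x,x',x'')=\int_0^1\sum_\nu(\partial_\nu g_1)\big(\sqrt\vartheta\,x+\sqrt{1-\vartheta}\,x'\big)\,(\partial_\nu g_2)\big(\sqrt\vartheta\,x+\sqrt{1-\vartheta}\,x''\big)\,d\vartheta .$$

At every real point, the Taylor series of $G$ is dominated by

$$\sum_\nu\partial_\nu m_i(t_1;y+y')\,\partial_\nu m_j(t_2;y+y''). \tag{4.2}$$

Since $R_1,R_2$ are diagonal, each coordinate $\nu$ belongs to one neuron. Define

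$$D_{ik}=\sup_t\sum_{\nu\text{ of neuron }k}\partial_\nu m_i\big(t;\tfrac\delta2\mathbf 1\big),$$

which is finite by (3.6). Differentiating (3.5) gives, entry by entry,

$$D\le13\,\mathrm{Id}+\bar\Psi|J|\,(13S_1\mathrm{Id}+\theta D).$$

Iteration yields

$$D\le13\,\mathrm{Id}+C\sum_{l\ge1}\theta^{l-1}(\bar\Psi|J|)^l .$$

The matrix $(\bar\Psi|J|)^l$ has row sums at most $(\Theta L)^l$ and entries at most $(\Theta L)^{l-1}\Theta\kappa$. So $D$ has bounded row sums, and its off-diagonal entries are at most $C\kappa$.

At $y=y'=y''=2\eta\mathbf 1$, the series (4.2) is therefore at most $\sum_kD_{ik}D_{jk}\le C\kappa$. Thus $G$ satisfies (3.2) with $C_0=C\kappa$, and the argument of Section 4.1 proves (b). ∎

### 4.3 Consequences

For the weights $\Lambda/M$ of [1], with $M$ incoming connections per neuron, we have $\kappa=|\Lambda|/M$. Under the hypotheses of (b), the first-order covariance of [1] is thus correct up to $C\sigma^4/M$. Optimal truncation in (4.1) reduces the error to $Ce^{-c/\sigma^2}/M$, and Borel summation removes it.

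The noise range $\varepsilon\le\eta^2/4$ does not depend on the observable. We may therefore take $f(z)=e^{\mathrm i\omega\cdot z}$ for every real $\omega$. The Borel sum is then the exact characteristic function of any group of neurons. In this range, the expansion determines their joint law.

If $S_1L<1$ and the input is constant, two solutions with the same noise approach each other at rate $1-S_1L$. Expectations then converge to their stationary values. By Montel's theorem again, Theorem 1 holds for the steady state. For the same reason it holds for any limit of these expectations as $N\to\infty$.

In the notation of [1], the condition $S_1L<1$ reads $\tau|\Lambda|\lambda T_{MAX}<4$. It cannot be relaxed. At equality, the synchronizing fully connected network of [1, Section 7.3.2] has a zero eigenvalue. The first coefficient of its variance is at least $t/N$, which is unbounded in time.

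## 5 Steady states at arbitrary coupling

### 5.1 The general result

We now fix $N$, $J$ and a constant input, and take $R_1=\mathrm{Id}$, $R_2=0$. Write

$$b(v)=-v+JS(v)+I,$$

and let $\varphi_t$ be the flow of $b$. Let $\mu$ be a *linearly stable* equilibrium, meaning that all eigenvalues of $Db(\mu)$ have negative real part. We start the network at $V(0)=\mu$.

A controlled path solves $\dot v=b(v)+h$ with $v(0)=\mu$, and its energy is $\frac12\int|h|^2$. The *escape barrier* $W$ is the infimum of the energies of paths that leave the basin of attraction of $\mu$ [9].

If the basin is all of $\mathbb R^N$, then $W=\infty$. In every case $W>0$, because near $\mu$ a quadratic Lyapunov function grows at rate at most $C|h|^2$.

Let $F(\varepsilon,t)=\mathbb E f(V(t)-\mu)$, with $f$ as in Section 2.2. Denote its coefficients by $a_k(t)$ and its Borel transform by $\mathcal B_t$.

**Theorem 2.** *In this setting the limits $a_k=\lim_{t\to\infty}a_k(t)$ exist. Their Borel transform $\mathcal B$ converges near 0 and continues analytically along $[0,W)$.*

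*(a) If $\mu$ attracts every initial condition, the stationary expectation of $f(V-\mu)$ is Borel summable, with transform $\mathcal B$.*

*(b) In general, for each $w<W$ there are $C,\gamma,\varepsilon_0>0$ such that*

$$\Big|F(\varepsilon,t)-\frac1\varepsilon\int_0^we^{-s/\varepsilon}\mathcal B(s)\,ds\Big|\le Ce^{-\gamma t}+C(1+t)\,e^{-w/\varepsilon}$$

*for all $t\ge0$ and $0<\varepsilon<\varepsilon_0$.*

*The constants and the admissible noise range may depend on the network.*

In (b), the first error term describes relaxation inside the basin. The second has an exponent arbitrarily close to that of the escape rate.

### 5.2 Analyticity below the barrier

For $w<W$, let $K_w$ be the closure of the set of points reached with energy at most $w$. It is compact, because $b(v)+v$ is bounded.

It also lies in the basin. Indeed, moving a short distance $\ell$ at unit speed costs energy $O(\ell)$. A point of $K_w$ outside the basin could therefore be reached with energy less than $W$.

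Choose $t_0$ such that $\|D\varphi_{t_0}\|\le1/4$ on $K_w$. Consider a controlled path of energy at most $w$, and a time window of length $t_0$. By Gronwall's inequality there is $e_0>0$ such that the fundamental matrix across the window has norm at most $1/2$ whenever the energy spent there is at most $e_0$.

In any sequence of consecutive windows, at most $w/e_0$ fail this condition. Across each of those, the norm is bounded by a constant. Hence

$$\|\Phi(t,t')\|\le Ce^{-c(t-t')}$$

along every controlled path of energy at most $w$.

The path $V^x$ has control $\sum x_\nu h_\nu$, and its energy is at most $|x|^2/2$. So Lemma 2 applies with $T=\infty$ and $\mathcal X=\{|x|\le\sqrt{2w}\}$. Apply Lemma 1 and let $n\to\infty$. We obtain:

**(A)** *For each $w<W$, the functions $\mathcal B_t$ are holomorphic and bounded, uniformly in $t$, on a fixed connected complex neighborhood of $[0,w)$.*

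### 5.3 Monostable networks

Statement (A) gives no useful control of large $s$. For that we use the following lemma, proved in Appendix A.

**Lemma 3.** *Let $\tilde b$ be smooth, with $\tilde b(v)+v$ and all its derivatives bounded. Suppose that $\mu$ is a linearly stable and globally attracting equilibrium of $\tilde b$. Let*

$$d\tilde V=\tilde b(\tilde V)\,dt+\sqrt\varepsilon\,dB,\qquad\tilde V(0)=\mu,$$

*and let $f$ be smooth, with every derivative $O(1+|v|^p)$. Then there are $R,C,\gamma>0$ such that $\tilde F(\varepsilon,t)=\mathbb Ef(\tilde V(t)-\mu)$ extends holomorphically to $\operatorname{Re}(1/\varepsilon)>R$ and satisfies $|\partial_t\tilde F|\le Ce^{-\gamma t}$ there.*

The functions $z^{-1}\tilde F(1/z,t)$ are thus bounded in the Hardy space $H^2(\operatorname{Re}z>R)$, and they converge in that space as $t\to\infty$. By the Paley–Wiener theorem, the Laplace transform is an isomorphism from $L^2(\mathbb R_+,e^{-2Rs}ds)$ onto this space. Hence, for $0\le t\le\infty$,

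$$\tilde F(\varepsilon,t)=\frac1\varepsilon\int_0^\infty e^{-s/\varepsilon}\tilde{\mathcal B}_t(s)\,ds,\qquad\int_0^\infty e^{-2Rs}|\tilde{\mathcal B}_t|^2ds\le C, \tag{5.1}$$

and $\tilde{\mathcal B}_t\to\tilde{\mathcal B}_\infty$ in the weighted norm.

To prove Theorem 2(a), take $\tilde b=b$. Theorem 1 and uniqueness of the Laplace transform give $\tilde{\mathcal B}_t=\mathcal B_t$ almost everywhere for each finite $t$.

By (A), Montel's theorem and the identity theorem, $\mathcal B_t$ converges near $[0,\infty)$ to a holomorphic function $\mathcal B$. This function equals $\tilde{\mathcal B}_\infty$ almost everywhere, and the Taylor coefficients at 0 converge too.

The diffusion is non-degenerate and confining, so it is ergodic, and its moments are bounded in time. Hence $\tilde F(\varepsilon,\infty)$ is the stationary expectation. Formula (5.1) at $t=\infty$ is then (2.2), and it converges absolutely for $\varepsilon<1/R$.

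### 5.4 Metastable networks

Fix $w<w'<w''<W$. Choose a bounded open set $\Omega\supset K_{w''}$ whose closure lies in the basin.

*Modification of the drift.* We first construct a field $\tilde b$ as in Lemma 3 that equals $b$ on $\Omega$.

Let $b_1=\chi b-(1-\chi)(v-\mu)$, where $0\le\chi\le1$ is a smooth cutoff with small support, equal to 1 near $\mu$. A quadratic Lyapunov function for $Db(\mu)$ is a strict global Lyapunov function for $b_1$.

Choose $t_1$ such that $\chi=1$ on $\varphi_{t_1}(\Omega)$. Cutting off $b$ far away and taking its flow gives a diffeomorphism $\psi$ that equals $\varphi_{t_1}$ on $\Omega$ and the identity outside a compact set. Put

$$\tilde b=(D\psi)^{-1}\,b_1\circ\psi .$$

This field is conjugate to $b_1$ and equals $\mu-v$ outside a compact set. It equals $b$ on $\Omega$, because a vector field is invariant under its own flow. With the same noise, $V$ and $\tilde V$ coincide until the exit time $\tau_\Omega$.

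*A fact about Laplace transforms.* If the absolutely convergent Laplace transform of $q$ is $O(e^{-w'z})$ as $z\to+\infty$, then $q=0$ almost everywhere on $[0,w']$.

To see this, consider $\int_0^{w'}e^{z(w'-s)}q(s)\,ds$. It is entire of exponential type, and it is bounded on the closed left half-plane and on the positive axis. By the Phragmén–Lindelöf and Liouville theorems it is constant. Its limit at $-\infty$ is zero.

*Identification of the transforms.* We use the Freidlin–Wentzell upper bound [9]: on a fixed time interval, $\limsup\varepsilon\log\mathbb P$ of a closed set of paths is at most minus its least energy. Leaving any open neighborhood of $K_{w''}$ costs at least $w''$.

Together with Hölder's inequality, this gives $F(\varepsilon,t)-\tilde F(\varepsilon,t)=O(e^{-w'/\varepsilon})$ for each fixed $t$. Hence $\mathcal B_t=\tilde{\mathcal B}_t$ almost everywhere on $[0,w']$.

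As in Section 5.3, statement (A) now gives a holomorphic limit $\mathcal B$, equal to $\tilde{\mathcal B}_\infty$ on $[0,w']$. Since $w'$ can be taken arbitrarily close to $W$, this proves the first assertions of Theorem 2.

By (5.1) and the Cauchy–Schwarz inequality, the part of the Laplace integral beyond $w'$ is at most $C\varepsilon^{-1/2}e^{-w'/\varepsilon}$. Also, $\mathcal B$ is bounded on $[w,w']$. With Lemma 3 we obtain

$$\Big|\tilde F(\varepsilon,t)-\frac1\varepsilon\int_0^we^{-s/\varepsilon}\mathcal B(s)\,ds\Big|\le Ce^{-\gamma t}+Ce^{-w/\varepsilon}. \tag{5.2}$$

*Return to the network.* Take a smooth function $0\le f_0\le1$ that vanishes near $K_{w''}$ and equals 1 near the complement of $\Omega$. For each fixed $t$, the upper bound gives $\mathbb Ef_0(\tilde V(t))=O(e^{-w'/\varepsilon})$. The corresponding transform in (5.1) therefore vanishes on $[0,w']$, and so

$$\sup_t\mathbb Ef_0(\tilde V(t))\le C\varepsilon^{-1/2}e^{-w'/\varepsilon}.$$

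After reaching $\partial\Omega$, the process stays in $\{f_0=1\}$ for a fixed time $c>0$ with probability at least $1/2$. The strong Markov property gives

$$\mathbb P(\tau_\Omega\le t)\le\frac2c\int_0^{t+c}\mathbb Ef_0(\tilde V(t'))\,dt'\le C(1+t)\,\varepsilon^{-1/2}e^{-w'/\varepsilon}.$$

All moments of $V$ and $\tilde V$ are bounded in time. Hölder's inequality thus gives $|F-\tilde F|\le C(1+t)e^{-w/\varepsilon}$. Combined with (5.2), this proves (b). ∎

## 6 Failure of convergence and of summability

### 6.1 The series diverges for almost every coupling strength

**Proposition 3.** *Let $S$ be the logistic sigmoid, let the input $I$ be constant and homogeneous, and let $R_1=\mathrm{Id}$. Let $J=\Lambda\mathsf A/M$, where $\mathsf A$ is the adjacency matrix of a directed graph without loops and with in-degree $M$. If $\mathsf A_{ij}=1$, then for almost every $\Lambda\in(-1/S_1,1/S_1)$ the coefficients of the stationary covariance of $V_i$ and $V_j$ satisfy*

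$$\limsup_{k\to\infty}\big(|a_k(\Lambda)|/k!\big)^{1/k}>0 .$$

*Proof.* Fix a compact subinterval containing 0. The equilibrium $\mu(\Lambda)$ extends holomorphically to a connected complex neighborhood of it, on which $|\operatorname{Im}\mu|<r/2$ and $|\Lambda S'(\mu)|\le c<1$.

Start the network at $\mu(\Lambda)$. On this neighborhood, the majorant argument of Lemma 2 applies to the Taylor series at $x=0$. A Gaussian monomial of degree $2k$ has expectation at most $2^kk!$. The coefficients of the truncated models are therefore holomorphic in $\Lambda$ and bounded by $C^{k+1}k!$. By Vitali's theorem, so are their limits $a_k(\Lambda)$.

To first order in $\Lambda$, Gaussian integration by parts gives

$$\operatorname{Cov}(V_i,V_j)=\frac{\Lambda(\mathsf A_{ij}+\mathsf A_{ji})}{4M}\,\varepsilon\;\mathbb E\,S'\big(I+\sqrt{\varepsilon/2}\,\xi\big)+O(\Lambda^2).$$

The same calculation, performed coefficient by coefficient, gives

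$$a_{k+1}'(0)=\frac{\mathsf A_{ij}+\mathsf A_{ji}}{4M}\,\frac{S^{(2k+1)}(I)}{4^k\,k!}.$$

The function $S(I+z)-S(I-z)$ has poles, since the residues of its two terms have the same sign. Its Taylor radius is thus finite, and $\limsup(|a_k'(0)|/k!)^{1/k}>0$.

Suppose that $(|a_k|/k!)^{1/k}\to0$ on a set of positive measure. By Egorov's theorem, the convergence is uniform on a compact subset of positive measure, which has positive harmonic measure. By the two-constants theorem, it is then locally uniform on the whole neighborhood. Cauchy's estimate at 0 contradicts the growth of $a_k'(0)$. ∎

### 6.2 The Borel transform can be singular at the barrier

**Proposition 4.** *Consider one self-exciting unit, $b(v)=-v+\Lambda S(v)+I$, whose zeros are three simple ones $\mu<v_*<\mu'$. For the observable $V-\mu$, the derivative $\mathcal B'$ is unbounded on $[0,W)$. In particular, $\mathcal B$ has no analytic continuation through $W$.*

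*Proof.* Put $U(v)=-2\int_\mu^vb$, so that $W=U(v_*)$. For $0<s<W$, let $v_\pm(s)$ be the two solutions of $U=s$ in the basin, and set

$$n_0(s)=\sum_\pm\frac1{|U'(v_\pm)|},\qquad n_1(s)=\sum_\pm\frac{v_\pm-\mu}{|U'(v_\pm)|}.$$

The modified diffusion of Section 5.4 has stationary density proportional to $e^{-\tilde U/\varepsilon}$, where $\tilde U=-2\int_\mu^v\tilde b$. Its mean displacement is therefore a ratio of two Laplace transforms, whose densities on $(0,w')$ are $n_1$ and $n_0$.

Comparison with (5.1) gives $\int_0^sn_1=(\mathcal B*n_0)(s)$ for $s<w'$, and hence for all $s<W$. Since $\mathcal B(0)=0$, it follows that $n_1=\mathcal B'*n_0$.

The function $n_0$ is integrable on $(0,W)$. On the other hand, $n_1(s)\to\infty$ as $s\uparrow W$, because $U'(v_*)=0$. So $\mathcal B'$ cannot be bounded. ∎

## 7 Conclusion

With non-random weights and small noise, the expansion of Fasoli and Faugeras determines the exact statistics of the network. This holds uniformly in the size on finite time intervals, and for all times when $S_1L<1$. For a fixed network with independent noise, it extends to the steady state at any coupling, provided that one linearly stable equilibrium attracts everything. Around any linearly stable equilibrium, no singularity appears on the positive Borel axis below the escape barrier, whatever the regularity of the quasipotential.

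Three questions are not settled here:

- the expansion in the variance of Gaussian synaptic weights;
- uniformity in $N$ of Theorem 2 outside the contraction regime;
- whether a finite barrier is always a singularity for some observable, which we have shown only in one dimension.

## Appendix A. The Kolmogorov equation with complex noise variance

We prove Lemma 3. The method is to find a Sobolev norm adapted to the deterministic flow, an idea also used for real vanishing viscosity in [17]. In this appendix $\varphi_t$ is the flow of $\tilde b$, and $\langle x\rangle=(1+|x|^2)^{1/2}$.

### A.1 Existence of the solution

For $\operatorname{Re}\varepsilon>0$, consider

$$\partial_tu=\tfrac\varepsilon2\Delta u+\tilde b\cdot\nabla u,\qquad u_0=f(\cdot-\mu). \tag{A.1}$$

The Ornstein–Uhlenbeck propagator has an integrable complex Gaussian kernel, of variance $\varepsilon(1-e^{-2t})/2$. It is bounded on each $C^l$ space with weight $\langle x\rangle^{-p}$, and it gains one derivative at the cost of a factor $Ct^{-1/2}$. These bounds are locally uniform in $\varepsilon$.

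Duhamel iteration in the bounded smooth field $\tilde b(x)+x$ therefore converges in all these spaces. It gives a smooth solution that is holomorphic in $\varepsilon$. For real $\varepsilon$, Itô's formula gives $u_t(\mu)=\tilde F(\varepsilon,t)$.

### A.2 Contraction by the deterministic flow

We have $|\varphi_t(x)|\le e^{-t}|x|+C$ and $\det D\varphi_t\ge e^{-d_0t}$, where $d_0=\sup|\operatorname{div}\tilde b|$. There is also $\beta>0$, independent of $l$, such that

$$|\nabla^l\varphi_t(x)|\le C_l\langle x\rangle^{C_l}e^{-\beta t}\qquad(l\ge1). \tag{A.2}$$

On a fixed ball, (A.2) follows for $l=1$ from linear stability and global attraction. For $l\ge2$ it follows by induction, because the variational equation is forced by products of at least two lower derivatives. A general point reaches a fixed ball by time $\log\langle x\rangle$, and until then its derivatives grow at most exponentially in time.

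Choose an integer $k>N/2+2$ with $(2k-N)\beta>d_0$, and put

$$\|u\|^2=\sum_{1\le|\alpha|\le k}\int|\partial^\alpha u|^2e^{-\langle x\rangle}dx .$$

For $t\ge\log4$ we have $\langle\varphi_tx\rangle\le\langle x\rangle/4+C$. The chain rule and (A.2) then give

$$\|u\circ\varphi_t\|^2\le C\sum_{j=1}^ke^{-2j\beta t}\int|\nabla^ju|^2(\varphi_tx)\,e^{-\langle\varphi_tx\rangle}e^{-\langle x\rangle/2}dx .$$

If $j<k-N/2$, Sobolev embedding on unit balls gives $|\nabla^ju(y)|^2e^{-\langle y\rangle}\le C\|u\|^2$. The $j$-th term is then at most $Ce^{-2\beta t}\|u\|^2$. For the other values of $j$, a change of variables bounds it by $Ce^{(d_0-2j\beta)t}\|u\|^2$.

All these factors tend to zero. So there is $t_0$ such that $\|u\circ\varphi_{t_0}\|^2\le\frac12\|u\|^2$. Define

$$Q(u)=\int_0^{t_0}\|u\circ\varphi_t\|^2dt,$$

and let $Q(\cdot,\cdot)$ be the associated Hermitian form. A change of variables gives $Q(u)\le C\|u\|^2$. Since $(\tilde b\cdot\nabla u)\circ\varphi_t=\partial_t(u\circ\varphi_t)$,

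$$2\operatorname{Re}Q(u,\tilde b\cdot\nabla u)=\|u\circ\varphi_{t_0}\|^2-\|u\|^2\le-c\,Q(u). \tag{A.3}$$

### A.3 The diffusion term

Let $\mathbf u=(\partial^\alpha u)_{1\le|\alpha|\le k}$. Then $\|u\circ\varphi_t\|^2=\int\mathbf u^*q_t\mathbf u\,dy$, with

$$q_t(y)=e^{-\langle\varphi_{-t}y\rangle}\det D\varphi_{-t}(y)\;T_t(y)^{\mathsf T}T_t(y),$$

where $T_t$ is the real matrix given by the chain rule.

For $t\le t_0$, all derivatives of positive order of $\varphi_{\pm t}$ are bounded. Hence $T_t$, its inverse and its gradient are bounded, and so is the logarithmic gradient of the scalar factor. It follows that $q=\int_0^{t_0}q_t\,dt$ satisfies $-Cq\le\partial_jq\le Cq$.

Put $X^2=\sum_jQ(\partial_ju)$. Integration by parts gives

$$2\operatorname{Re}Q\big(u,\tfrac\varepsilon2\Delta u\big)\le-(\operatorname{Re}\varepsilon)X^2+C|\varepsilon|X\,Q(u)^{1/2}\le\frac{C^2}{4\operatorname{Re}(1/\varepsilon)}\,Q(u). \tag{A.4}$$

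Choose $R$ so large that the last coefficient is at most $c/2$ when $\operatorname{Re}(1/\varepsilon)>R$. By (A.1), (A.3) and (A.4),

$$Q(u_t)\le e^{-ct/2}Q(u_0).$$

Finally $\tilde b(\mu)=0$, so $\partial_tu_t(\mu)=\frac\varepsilon2\Delta u_t(\mu)$. Since $|\varepsilon|<1/R$ and $k>N/2+2$, local Sobolev embedding bounds this by $CQ(u_t)^{1/2}$. This proves Lemma 3. ∎
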